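# Exact Approximation Threshold for a Quadratic Euclidean 2-Clustering Problem with Given Cluster Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract**—A set of $N$ points in Euclidean space of arbitrary dimension is to be split into clusters of sizes $M$ and $N-M$, with the center of the second cluster at the origin. The part of the sum of squares explained by a partition is determined by the length of the sum of the points in the first cluster. For every fixed proportion $\beta=M/N$, the best ratio with which this length can be maximized in polynomial time is found. It equals $\varphi(\Phi^{-1}(\beta))/\sqrt{\beta(1-\beta)}$, where $\varphi$ and $\Phi$ are the standard normal density and distribution function. A randomized algorithm comes arbitrarily close to this ratio, and a better ratio would refute the Exponential Time Hypothesis. The lower bound follows from a more general theorem: it is hard to distinguish a point set all of whose one-dimensional projections are almost normal from a set with one projection close to an arbitrary prescribed standardized distribution.

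**Keywords:** cluster analysis, longest vector sum, given cluster sizes, approximation threshold, semidefinite relaxation, Exponential Time Hypothesis.

## INTRODUCTION

This paper concerns the 2-clustering problem with a given center and given cluster sizes studied by Kel'manov and Khandeev [1]. Its aim is to determine how much of the cluster structure a polynomial-time algorithm can recover when the space dimension is part of the input.

The problem has a statistical origin. Suppose that $M$ out of $N$ normal observations with unit covariance have a common unknown mean, and that the others have mean zero. Let $L$ be the greatest length of a sum of $M$ observations. The logarithm of the maximum likelihood ratio of this hypothesis against pure noise is $L^2/(2M)$. The optimal clustering cost is the total sum of squares minus $L^2/M$.

For exact algorithms, minimizing the cost and maximizing the length are the same task. For approximation algorithms they are very different. If the matrix of second moments of the data in $\mathbb R^q$ is the identity, then every partition has cost between $(q-1)N$ and $qN$. In high dimension, an approximation scheme for the cost may therefore return an arbitrary partition. A guarantee on the likelihood ratio, or on the explained variance, has to be a guarantee on the length.

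Without a restriction on the number of summands, the best achievable ratio for the length is known to be $\sqrt{2/\pi}$. We obtain the corresponding exact answer for each prescribed proportion of the cluster sizes. Section 1 gives the formulations and reviews earlier work. The lower bound is proved in Section 2, and the matching algorithm is constructed in Sections 3 and 4.

## 1. STATEMENT OF THE PROBLEM, KNOWN AND NEW RESULTS

The following problem was considered in [1].

**Problem 1** (2-clustering with a given center and given cluster sizes). The input is a set $\mathcal Y=\{y_1,\dots,y_N\}\subset\mathbb Q^q$ and an integer $M$ with $0<M<N$. Among the subsets $\mathcal C\subset\mathcal Y$ of size $M$, find one minimizing

$$S(\mathcal C)=\sum_{y\in\mathcal C}\|y-\bar y(\mathcal C)\|^2+\sum_{y\in\mathcal Y\setminus\mathcal C}\|y\|^2,$$

where $\bar y(\mathcal C)$ denotes the centroid of $\mathcal C$.

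Expanding the squares gives

$$S(\mathcal C)=\sum_{y\in\mathcal Y}\|y\|^2-\frac{L(\mathcal C)^2}{M},\qquad L(\mathcal C)=\Big\|\sum_{y\in\mathcal C}y\Big\|. \tag{1.1}$$

Thus Problem 1 has the same optimal solutions as the next problem.

**Problem 2** (Longest sum of $M$ vectors). For the same input, find a subset $\mathcal C$ of size $M$ maximizing $L(\mathcal C)$.

Denote the maximum by $L^*$. An algorithm has *ratio* $\gamma$ if, with probability at least $2/3$, it returns a feasible set with $L(\mathcal C)\ge\gamma L^*$.

Both problems are strongly NP-hard (see [1, 2]). Problem 1 has a PTAS [3]. It has an FPTAS in fixed dimension, but not in general unless P = NP [1]. Recent results [4, 5] show that maximizing the length of a subset sum is W[1]-hard with respect to the dimension.

For the longest sum with no cardinality constraint, Shenmaier [6] proved that ratio $\sqrt{2/\pi}$ is attainable and that a better ratio is NP-hard. This parallels Nesterov's bound [7] for positive semidefinite quadratic forms and its optimality, proved by Briët, Regev, and Saket [8]. Adding points near the origin transfers the hardness bound $\sqrt{2/\pi}$ to Problem 2 with any fixed $M/N$. The algorithm does not transfer, because it does not control the number of summands.

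The results of Hopkins and Li [9] on resilient point sets rule out, under the Small-Set Expansion Hypothesis, a constant ratio valid for all $M/N$. Bhattiprolu, Lee, and Naor [10] studied quadratic maximization over symmetric convex bodies up to constant factors. These works do not identify the best ratio for a given proportion.

For $p\in[0,1]$ and $\beta\in(0,1)$, put

$$I(p)=\varphi(\Phi^{-1}(p)),\qquad J(p)=\sqrt{p(1-p)},\qquad \gamma(\beta)=\frac{I(\beta)}{J(\beta)}, \tag{1.2}$$

where $I(0)=I(1)=0$. We use the Exponential Time Hypothesis (ETH) in its randomized form: no bounded-error algorithm decides the satisfiability of 3-CNF formulas with $n$ clauses in time $2^{o(n)}$ (see [11]).

Our main result is that **$\gamma(\beta)$ is the approximation threshold of Problem 2 with $M=\beta N$**. For every fixed rational $\beta\in(0,1)$ and every $\varepsilon>0$:

* ratio $\gamma(\beta)+\varepsilon$ cannot be attained in polynomial time unless ETH fails (Theorem 2);
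* ratio $\gamma(\beta)-\varepsilon$ is attained in polynomial time (Theorem 3).

For $\beta=1/2,\ 1/4,\ 1/10,\ 1/100$, the threshold is approximately $0.798,\ 0.734,\ 0.585,\ 0.268$, respectively. The first value is $\sqrt{2/\pi}$, and $\gamma(\beta)\sim\sqrt{2\beta\ln(1/\beta)}$ as $\beta\to0$. The threshold for the explained part of the sum of squares in (1.1) is $\gamma(\beta)^2$. The same holds for ordinary 2-means with given cluster sizes.

The lower bound comes from Theorem 1, which concerns the detection of a nonnormal projection of any prescribed shape. For hidden distributions of special kinds, this task is known to be hard in the statistical query model [12] and under lattice assumptions [13]. Theorem 1 is a worst-case statement and covers every distribution with mean 0 and variance 1.

The proofs use several known ideas. The reduction starts from a theorem of Harrow and Montanaro [14], which Barak et al. [15] applied to the $2\to4$ norm. Lemma 4 is a moment form of the central limit theorems of Nualart and Peccati [16] and De and Servedio [17]. The algorithm uses the conditioning method of [18, 19], the bias-preserving rounding of [19], and Rietz's projection argument (see [20]). Modified biases were used for Max Bisection in [21]. The new ingredients are the embedding (2.3) and a mixture of two roundings governed by the sharp inequality (3.1).

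## 2. NONEXISTENCE OF AN ALGORITHM WITH A BETTER RATIO

Throughout, $Z$ is a standard normal variable. The norm of a tensor is the Euclidean norm of its array of entries. We call a reduction *fast* if it is deterministic and processes a 3-CNF formula with $n$ clauses in time $2^{\sqrt n(\log n)^{O(1)}}$.

**Lemma 1** (see [14]). *For every fixed $\delta>0$, there is a fast reduction producing a Hermitian matrix $A$ on $\mathbb C^d\otimes\mathbb C^d$, with $0\preceq A\preceq\mathrm{Id}$, such that*

$$\max_{\|a\|=\|b\|=1}\langle a\otimes b,\,A(a\otimes b)\rangle$$

*is at least $1-\delta$ if the formula is satisfiable and at most $\delta$ otherwise.*

The matrix $A$ is the acceptance operator of the amplified two-prover protocol of [14], which builds on [22]. That protocol has perfect completeness. The slack $\delta$ allows the entries to be rounded.

We need a real version with two equal factors.

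**Lemma 2.** *For every fixed $\delta>0$, there is a fast reduction producing a real symmetric matrix $B$ on $\mathbb R^m\otimes\mathbb R^m$, with $0\preceq B\preceq\mathrm{Id}$, such that:*

(1) *if the formula is satisfiable, then $\langle x\otimes x,B(x\otimes x)\rangle\ge1-\delta$ for some unit vector $x$;*

(2) *otherwise, $\langle x\otimes x',B(x\otimes x')\rangle\le\delta$ for all unit vectors $x,x'$.*

**Proof.** Let $m=d^4$. Identify the space of matrices on $\mathbb C^d\otimes\mathbb C^d$ with $(\mathbb C^d)^{\otimes4}$, and choose in it an orthonormal basis consisting of Hermitian matrices. In this basis the space is $\mathbb C^m$, and the Hermitian matrices form $\mathbb R^m$.

Let $A'$ act on $\mathbb C^m\otimes\mathbb C^m$ as $A$ on the first factor of the first copy and the second factor of the second copy, and as the identity on the other six factors. Let $B$ be the entrywise real part of $A'$ in the chosen basis. The quadratic forms of $B$ and $A'$ agree on real vectors, so $0\preceq B\preceq\mathrm{Id}$.

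For (1), take the maximizers $a,b$ in Lemma 1. The vector $x=a\otimes b\otimes\bar a\otimes\bar b$ is a Hermitian matrix of norm one and has the required property.

For (2), expand $x=\sum_k a_k\otimes e_k$ and $x'=\sum_l b_l\otimes e'_l$. Here $a_k,b_l$ belong to the factors on which $A$ acts, and $e_k,e'_l$ run over orthonormal bases of the remaining factors. The quadratic form equals

$$\sum_{k,l}\langle a_k\otimes b_l,A(a_k\otimes b_l)\rangle\le\delta\sum_{k,l}\|a_k\|^2\|b_l\|^2=\delta. \tag{2.1}$$

Lemma 2 is proved.

A symmetric tensor $T\in(\mathbb R^m)^{\otimes j}$ is called *$\tau$-regular* if

$$|\langle T,V\otimes V'\rangle|\le\tau\|V\|\,\|V'\|$$

for all tensors $V,V'$ whose orders are positive and add up to $j$. Equivalently, every matrix obtained by splitting the indices of $T$ into two nonempty groups has operator norm at most $\tau$. For $j=1$ the condition is vacuous.

Fix a positive integer $s$ and apply Lemma 2 with $\delta=s^{-2}$. For $j\ge2$, let $P_j$ be the orthogonal projector onto the symmetric tensors of order $j$, and let $B_j$ act as $B$ on the first two factors. Define

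$$R_j=P_jB_jP_j,\qquad Q_j=R_j^{\,s}\quad(j\ge2),\qquad Q_1=\mathrm{Id}.$$

All these operators lie between $0$ and $\mathrm{Id}$.

**Lemma 3.** (1) *If the formula is satisfiable and $x$ is the vector from Lemma 2, then $\langle x^{\otimes j},(\mathrm{Id}-Q_j)x^{\otimes j}\rangle\le1/s$ for all $j$.*

(2) *Otherwise, for every tensor $U$ of order $j$ with $\|U\|\le1$, the tensor $Q_jU$ is symmetric and $(2/\sqrt s)$-regular.*

**Proof.** We may assume that $j\ge2$. Since $1-\lambda^s\le s(1-\lambda)$ on $[0,1]$, the quantity in (1) is at most

$$s\langle x^{\otimes j},(\mathrm{Id}-R_j)x^{\otimes j}\rangle\le s\delta=1/s.$$

For (2), note that $T=Q_jU$ is symmetric and $\|T\|\le1$. The inequality $\lambda^{2s}(1-\lambda)\le1/s$ on $[0,1]$ gives

$$\|T-B_jT\|^2\le\langle T,(\mathrm{Id}-B_j)T\rangle=\langle U,R_j^{2s}(\mathrm{Id}-R_j)U\rangle\le1/s.$$

Let $V,V'$ be unit tensors of positive orders $t$ and $j-t$, and let $B'$ act as $B$ on factors $t$ and $t+1$. By the symmetry of $T$, we also have $\|T-B'T\|^2\le1/s$. The expansion used in (2.1), now applied to $B$, shows that

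$$\|B'(V\otimes V')\|^2\le\langle V\otimes V',B'(V\otimes V')\rangle\le\delta.$$

Consequently,

$$|\langle T,V\otimes V'\rangle|\le\|T-B'T\|+\|B'(V\otimes V')\|\le s^{-1/2}+s^{-1}\le 2s^{-1/2}.$$

Lemma 3 is proved.

Let $h_j$ be the Hermite polynomials, normalized by $\mathbf E h_j(Z)^2=1$. For $g\in\mathbb R^m$, let $H_j(g)$ be the corresponding Hermite tensor. It is the symmetric tensor such that

$$\langle x^{\otimes j},H_j(g)\rangle=h_j(\langle x,g\rangle)\quad\text{for all unit }x.$$

Its entries are polynomials of degree $j$ in $g$.

We use the diagram formula (see [23, Chapter 3]). If $g$ is a standard normal vector and $T^{(1)},\dots,T^{(l)}$ are symmetric tensors of orders $j_1,\dots,j_l$, then

$$\mathbf E\prod_{i=1}^l\langle T^{(i)},H_{j_i}(g)\rangle=\prod_{i=1}^l(j_i!)^{-1/2}\sum_\Gamma\operatorname{val}(\Gamma).$$

Here $\Gamma$ runs over the pairings of all index positions in which no pair lies within one tensor. The number $\operatorname{val}(\Gamma)$ is the contraction of the tensors along these pairs. In particular, terms of different orders are orthogonal, and $\mathbf E\langle T,H_j(g)\rangle^2=\|T\|^2$ for symmetric $T$.

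**Lemma 4.** *Let $T_1,\dots,T_D$ be symmetric $\tau$-regular tensors of orders $1,\dots,D$ with $\sum_j\|T_j\|^2=1$. Let $f=\sum_j\langle T_j,H_j(g)\rangle$, where $g$ is standard normal. Then*

$$|\mathbf Ef^l-\mathbf EZ^l|\le C(D,l)\,\tau\qquad(l=1,2,\dots),$$

*where $C(D,l)$ does not depend on the dimension.*

**Proof.** Expand $f^l$ and apply the diagram formula. The number of terms depends only on $D$ and $l$. Each pairing defines a multigraph on the $l$ factors with no loops and no isolated vertices.

First consider the terms in which every connected component has two vertices. Together they contribute $(\mathbf Ef^2)^{l/2}=1$ for each perfect matching of the factors. Their sum is therefore $\mathbf EZ^l$.

In any other term, some component has at least three vertices. It contains adjacent tensors $T,T'$ such that not all indices of $T$ are paired with indices of $T'$. Contract these two tensors along all their common pairs. By the regularity of $T$, the result has norm at most $\tau\|T'\|\le\tau$.

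Now absorb the other tensors one at a time, always contracting along all common pairs. Each has norm at most one, so by the Cauchy–Schwarz inequality the norm never increases. Hence $|\operatorname{val}(\Gamma)|\le\tau$. Lemma 4 is proved.

The normal distribution can be replaced by a finite set in a standard way.

**Lemma 5.** *For fixed $K$, one can construct in time polynomial in $m$ a multiset $\Omega\subset\mathbb Q^m$ on which the average of every polynomial of degree at most $K$ equals its standard normal expectation.*

**Proof.** The rational point $(\mathbf EZ,\dots,\mathbf EZ^K)$ lies in the convex hull of the points $(t,\dots,t^K)$, $t\in\mathbb Q$. Otherwise a separating hyperplane would give a nonzero nonnegative polynomial with nonpositive normal expectation. The coefficients of a finite convex combination solve a rational linear system, so they can be taken rational. Thus the uniform distribution on some multiset of $R=R(K)$ rational numbers has the first $K$ moments of $Z$.

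It remains to generate $m$ variables that are $K$-wise independent and uniform on an $R$-element set. If $R$ is prime, take a field of characteristic $R$ with between $m$ and $Rm$ elements. Evaluate a random polynomial of degree less than $K$ at $m$ distinct points, and apply a nonzero linear map to the prime field. For general $R$, take the product of these constructions over the prime factors of $R$, counted with multiplicity. The sample space has size $m^{O(1)}$. Lemma 5 is proved.

Let $W$ denote the Kantorovich distance between distributions on the line, that is, the infimum of $\mathbf E|X-X'|$ over all couplings. We also write random variables in place of their distributions. For a unit vector $u$, let $\nu_u$ be the distribution of $\langle u,y\rangle$ when $y$ is uniform on $\mathcal Y$.

**Theorem 1.** *Fix a distribution $\nu$ on $\mathbb R$ with mean $0$ and variance $1$, a number $\eta>0$, and a positive integer $N_0$. There is a fast reduction producing a set $\mathcal Y\subset\mathbb Q^q$, with centroid at the origin and size divisible by $N_0$, such that:*

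(1) *if the formula is satisfiable, then $W(\nu_u,\nu)\le\eta$ for some unit vector $u$;*

(2) *otherwise, $W(\nu_u,Z)\le\eta$ for every unit vector $u$.*

**Proof.** We first choose constants that depend only on $\nu$ and $\eta$. The distribution $\nu$ is that of a square-integrable function of $Z$. Truncating and renormalizing its Hermite expansion gives a polynomial

$$\psi=\sum_{j=1}^Dc_jh_j,\qquad\sum_jc_j^2=1,\qquad W(\psi(Z),\nu)\le\eta/4.$$

There is an integer $k\ge2$ such that, for every random variable $X$,

$$\max_{l\le k}|\mathbf EX^l-\mathbf EZ^l|\le\frac1k\quad\Longrightarrow\quad W(X,Z)\le\frac\eta4\ \text{ and }\ W(\psi(X),\psi(Z))\le\frac\eta4. \tag{2.2}$$

Indeed, a sequence of counterexamples $X_k$ would converge to $Z$ in distribution by the method of moments. The second moments of $X_k$ and $\psi(X_k)$ would be bounded for large $k$. Both distances would then tend to zero, a contradiction.

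Finally, choose $s$ so that $\sqrt{2/s}\le\eta/4$ and $2C(D,l)/\sqrt s\le1/k$ for all $l\le k$.

Given a formula, construct the operators $Q_j$ for this $s$. Put

$$\mathbb R^q=\bigoplus_{j=1}^D(\mathbb R^m)^{\otimes j},\qquad Q=\bigoplus_{j=1}^DQ_j,\qquad H(g)=(H_1(g),\dots,H_D(g)).$$

Take $\Omega\subset\mathbb Q^{m+q}$ from Lemma 5 with $K=kD$, and define the points

$$y(g,g')=QH(g)+(\mathrm{Id}-Q^2)^{1/2}g',\qquad(g,g')\in\Omega. \tag{2.3}$$

Their mean is zero. The first $k$ moments of any projection of these points can be computed as if $(g,g')$ were standard normal.

Suppose that the formula is unsatisfiable, and let $u=(U_1,\dots,U_D)$ be a unit vector. Then

$$\langle u,y\rangle=\sum_{j=1}^D\langle Q_jU_j,H_j(g)\rangle+\langle(\mathrm{Id}-Q^2)^{1/2}u,g'\rangle.$$

As a function of $(g,g')$, this has the form considered in Lemma 4: the last term is included in the tensor of order one, and the other tensors are extended by zeros. The tensors are $(2/\sqrt s)$-regular by Lemma 3. Their squared norms add up to

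$$\|Qu\|^2+\langle u,(\mathrm{Id}-Q^2)u\rangle=1.$$

Lemma 4 and (2.2) now give $W(\langle u,y\rangle,Z)\le\eta/4$.

Suppose that the formula is satisfiable. With $x$ from Lemma 2, take the unit vector $u=(c_1x,c_2x^{\otimes2},\dots,c_Dx^{\otimes D})$. Then $\langle u,H(g)\rangle=\psi(\langle x,g\rangle)$. By Lemma 3,

$$\mathbf E\big(\langle u,y\rangle-\psi(\langle x,g\rangle)\big)^2=\|Qu-u\|^2+\langle u,(\mathrm{Id}-Q^2)u\rangle=2\langle u,(\mathrm{Id}-Q)u\rangle\le\frac2s.$$

On $\Omega$, the variable $\langle x,g\rangle$ has the first $k$ moments of $Z$. Hence (2.2) and the triangle inequality give $W(\langle u,y\rangle,\nu)\le3\eta/4$.

To obtain $\mathcal Y$, take $N_0$ copies of each point (2.3) and move them by at most $\eta/8$ to distinct rational positions. Then translate the centroid to the origin, which moves every point by at most $\eta/8$ again. The distribution of each projection changes by at most $\eta/4$.

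Since $D,k,s$ are constants, the construction takes time polynomial in the size of $B$. Theorem 1 is proved.

**Theorem 2.** *Let $\beta\in(0,1)$ be rational and let $\varepsilon>0$. Unless ETH fails, no polynomial-time algorithm has ratio $\gamma(\beta)+\varepsilon$ for Problem 2 with $M=\beta N$, even on sets with centroid at the origin. The same holds for running time $\exp((\log\ell)^{2-\tau})$, where $\ell$ is the input length and $\tau>0$ is fixed.*

**Proof.** For a distribution $\nu$ with finite first absolute moment, let

$$\Psi(\nu)=\min_{t\in\mathbb R}\Big\{\beta t+\int\max(z-t,0)\,d\nu(z)\Big\}.$$

This is the integral of $z$ over the upper part of $\nu$ of mass $\beta$. The integrand is 1-Lipschitz, so $|\Psi(\nu)-\Psi(\nu')|\le W(\nu,\nu')$.

For $M=\beta N$, the number $N\Psi(\nu_u)$ is the sum of the $M$ largest projections onto $u$. Therefore

$$L^*=N\max_{\|u\|=1}\Psi(\nu_u).$$

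For the standard normal distribution, $\Psi=I(\beta)$. Let $\nu$ take the value $\sqrt{(1-\beta)/\beta}$ with probability $\beta$ and the value $-\sqrt{\beta/(1-\beta)}$ otherwise. It has mean 0 and variance 1, and $\Psi(\nu)=J(\beta)$.

Apply Theorem 1 to this $\nu$, with $N_0$ equal to the denominator of $\beta$. A satisfiable formula gives $L^*\ge(J(\beta)-\eta)N$, and an unsatisfiable formula gives $L^*\le(I(\beta)+\eta)N$. For sufficiently small $\eta$, an algorithm with ratio $\gamma(\beta)+\varepsilon$ distinguishes these cases. Since $\log\ell\le\sqrt n(\log n)^{O(1)}$, it would decide satisfiability in time $2^{o(n)}$. Theorem 2 is proved.

## 3. ANALYTIC AND GEOMETRIC FOUNDATIONS OF THE ALGORITHM

From now on, $\beta=M/N$ and $\gamma=\gamma(\beta)$. For $x\in\mathbb R^N$, write $Yx=\sum_ix_iy_i$ and $\bar x=\frac1N\sum_ix_i$.

A relaxation of Problem 2 assigns to each point a probability $p$ of being chosen. Normal threshold rounding that preserves this probability retains the fraction $I(p)/J(p)$ of the fluctuation of that variable. This fraction can be much smaller than $\gamma$. The next lemma shows that the loss is made up by sometimes using the common probability $\beta$ for all points.

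**Lemma 6.** *There is a number $c=c(\beta)$, depending continuously on $\beta$, such that $\gamma^2\le c<1$ and*

$$cI(p)+(1-c)I(\beta)\ge\gamma J(p)\qquad\text{for all }p\in[0,1]. \tag{3.1}$$

**Proof.** Both $I$ and $J$ are symmetric about $1/2$, so we may assume that $p,\beta\le1/2$. Write $p=1-\Phi(z)$ with $z\ge0$, and let $v(z)=2\Phi(z)-1=1-2p$. Then

$$I=\varphi(z),\qquad J=\tfrac12\sqrt{1-v^2},\qquad\frac{dI}{dJ}=\rho(z):=\frac{z\sqrt{1-v^2}}{v}.$$

By continuity, set $\rho(0)=\sqrt{\pi/2}$.

We claim that $\rho$ is strictly decreasing. Since

$$(\ln\rho)'=\frac1z-\frac{v'}{v(1-v^2)},$$

it suffices to show that $F=zv'-v+v^3$ is positive on $(0,\infty)$. We have $F(0)=F(\infty)=0$. The identity $v''=-zv'$ gives

$$F'=v'(3v^2-z^2).$$

The function $v$ is strictly concave, so $v(z)/z$ decreases from $\sqrt{2/\pi}>1/\sqrt3$ to zero. Thus $F$ first increases and then decreases, which proves the claim.

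Since $J$ also decreases with $z$, it follows that $I$ is a strictly convex function of $J\in[0,1/2]$. This function vanishes at zero. Let $z_0=\Phi^{-1}(1-\beta)$ and define

$$c=\gamma/\rho(z_0). \tag{3.2}$$

Strict convexity gives $\rho(z_0)>I(\beta)/J(\beta)=\gamma$, so $c<1$. It also gives the tangent inequality

$$I(p)\ge I(\beta)+\rho(z_0)\big(J(p)-J(\beta)\big).$$

Multiplying by $c$ and using $\gamma J(\beta)=I(\beta)$, we obtain (3.1).

Finally, $v(z)=2\int_0^z\varphi\ge2z\varphi(z)$. Hence $\gamma\rho(z_0)=2z_0\varphi(z_0)/v(z_0)\le1$, with the limiting value 1 at $z_0=0$. This is equivalent to $c\ge\gamma^2$. Lemma 6 is proved.

We next describe the relaxation. Fix a positive integer $r$. Polynomials in variables $\xi_1,\dots,\xi_N$ will be reduced by the relations $\xi_i^2=\xi_i$. Among the linear functionals $\Lambda$ on polynomials of degree at most $2r+2$, we maximize $\Lambda(\|Y\xi\|^2)$ subject to

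$$\Lambda(1)=1,\qquad\Lambda(f^2)\ge0\ \ (\deg f\le r+1),\qquad\Lambda\big((\bar\xi-\beta)^2\big)\le1/r. \tag{3.3}$$

This is a semidefinite program of size $N^{O(r)}$. Evaluation at the indicator vector of an optimal set is feasible, so the optimum is at least $(L^*)^2$.

The feasible region is bounded. Mixing any $M$-subset with the uniform distribution on $\{0,1\}^N$, the latter taken with weight $1/(2r)$, gives a strictly feasible point. For fixed $r$, the ellipsoid method [24] therefore finds in polynomial time a feasible $\Lambda$ with

$$\Lambda(\|Y\xi\|^2)\ge(1-1/r)(L^*)^2. \tag{3.4}$$

Following [18, 19], we apply *random conditioning* to $\Lambda$. Choose $t$ uniformly from $\{0,\dots,r-1\}$, and choose independent uniform indices $i_1,\dots,i_t$. Consider the $2^t$ products $\chi$ whose $l$th factor is either $\xi_{i_l}$ or $1-\xi_{i_l}$. They satisfy $\chi^2=\chi$ and add up to one. Select $\chi$ with probability $\Lambda(\chi)$, and put

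$$\Lambda'(f)=\frac{\Lambda(\chi f)}{\Lambda(\chi)},\qquad\mu_i=\Lambda'(\xi_i),\qquad\Sigma_{ij}=\Lambda'(\xi_i\xi_j)-\mu_i\mu_j.$$

The conditional value of the objective is

$$V=\Lambda'(\|Y\xi\|^2)=\|Y\mu\|^2+\sum_{i,j}\Sigma_{ij}\langle y_i,y_j\rangle.$$

**Lemma 7** (cf. [18, 19]). *We have $\mu\in[0,1]^N$, $\Sigma\succeq0$, and $\Sigma_{ii}=J(\mu_i)^2$. Moreover,*

$$\mathbf EV=\Lambda(\|Y\xi\|^2),\qquad\mathbf E(\bar\mu-\beta)^2\le\frac1r,\qquad\mathbf E\,\frac1{N^2}\sum_{i,j}|\Sigma_{ij}|\le\frac1{4\sqrt r}.$$

**Proof.** For affine $f$, we have $\Lambda(\chi f^2)=\Lambda((\chi f)^2)\ge0$. Hence $\Sigma\succeq0$ and $\Lambda'(f)^2\le\Lambda'(f^2)$. In particular, $\Sigma_{ii}=\mu_i-\mu_i^2\ge0$.

If $\Lambda(\chi)=0$, then $\Lambda(\chi f)=0$ for every quadratic $f$, by the Cauchy–Schwarz inequality. Therefore $\mathbf E\Lambda'(f)=\Lambda(f)$ for such $f$. This proves the first two relations for the expectations.

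For $t<r$, the functional $\Lambda'$ defines a probability distribution of each pair $(\xi_i,\xi_j)$. Further conditioning on $\xi_j$ lowers the expected variance of $\xi_i$ by $\Sigma_{ij}^2/\Sigma_{jj}\ge4\Sigma_{ij}^2$. If $\Sigma_{jj}=0$, both the decrease and $\Sigma_{ij}$ are zero.

Let $a_t$ be the expectation of $\frac1N\sum_i\Sigma_{ii}$ after $t$ conditionings. Then $0\le a_t\le1/4$ for $0\le t\le r$. Averaging the preceding estimate over $i$, $j$, and $t$ gives

$$\mathbf E\,\frac1{N^2}\sum_{i,j}\Sigma_{ij}^2\le\frac1{4r}\sum_{t=0}^{r-1}(a_t-a_{t+1})\le\frac1{16r}.$$

The last relation follows from the Cauchy–Schwarz inequality. Lemma 7 is proved.

Given $\mu$ and $\Sigma$, choose unit vectors $w_i\in\mathbb R^N$ with $\Sigma_{ij}=J(\mu_i)J(\mu_j)\langle w_i,w_j\rangle$. Define

$$\theta_i=\frac{\gamma J(\mu_i)}{cI(\mu_i)+(1-c)I(\beta)},\qquad\kappa=\frac1{(1-c)J(\beta)}.$$

By Lemma 6,

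$$0\le\theta_i\le1,\qquad\theta_i\le\kappa J(\mu_i). \tag{3.5}$$

Toss one coin for all the points. With probability $c$ set $p=\mu$, and otherwise set $p=(\beta,\dots,\beta)$. Independently, draw a standard normal vector $g\in\mathbb R^N$. Put

$$x_i=(1-\theta_i)p_i+\theta_i\,\mathbf 1\big[\langle w_i,g\rangle\ge\Phi^{-1}(1-p_i)\big],\qquad i=1,\dots,N. \tag{3.6}$$

**Lemma 8.** *For fixed $\mu$ and $\Sigma$, the vector (3.6) belongs to $[0,1]^N$ and satisfies*

$$\mathbf E\|Yx\|^2\ge\gamma^2V,\qquad\mathbf E(\bar x-\beta)^2\le(\bar\mu-\beta)^2+\frac{\kappa^2}{4N^2}\sum_{i,j}|\Sigma_{ij}|.$$

**Proof.** The inclusion follows from (3.5). Since $\mathbf E(x\mid p)=p$,

$$\mathbf E\|Yx\|^2=\mathbf E\|Yp\|^2+\mathbf E\|Y(x-p)\|^2. \tag{3.7}$$

The first term is at least $c\|Y\mu\|^2\ge\gamma^2\|Y\mu\|^2$.

For a unit vector $w$, we have $\mathbf E\big(g\,\mathbf 1[\langle w,g\rangle\ge t]\big)=\varphi(t)w$. Averaging over both $g$ and the coin, we obtain

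$$\mathbf E\big((x_i-p_i)g\big)=\theta_i\big(cI(\mu_i)+(1-c)I(\beta)\big)w_i=\gamma J(\mu_i)w_i.$$

The coordinates $g_1,\dots,g_N$ are orthonormal random variables. By Bessel's inequality, the second term in (3.7) is at least

$$\sum_{k=1}^N\big\|\mathbf E\big(g_kY(x-p)\big)\big\|^2=\gamma^2\sum_{k=1}^N\Big\|\sum_iJ(\mu_i)w_{ik}y_i\Big\|^2=\gamma^2\sum_{i,j}\Sigma_{ij}\langle y_i,y_j\rangle.$$

This proves the first estimate.

Let $Z,Z'$ be jointly normal standard variables with correlation $\lambda$, and let $f,f'$ have Hermite coefficients $f_k,f'_k$. Then $\operatorname{Cov}(f(Z),f'(Z'))=\sum_{k\ge1}\lambda^kf_kf'_k$. For indicator functions, this is at most $|\lambda|/4$ in absolute value. By (3.5),

$$|\operatorname{Cov}(x_i,x_j\mid p)|\le\tfrac14\theta_i\theta_j|\langle w_i,w_j\rangle|\le\tfrac14\kappa^2|\Sigma_{ij}|.$$

The conditional mean of $\bar x$ is either $\bar\mu$ or $\beta$, so the second estimate follows. Lemma 8 is proved.

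It remains to pass from $x$ to a set of exactly $M$ points. As in [1], let $\mathcal B_M(z,\mathcal Y)$ be a set of $M$ points of $\mathcal Y$ with the largest inner products with $z$. Let $\mathbf e=(1,\dots,1)$, and define

$$x'=\frac\beta{\bar x}\,x\ \ \text{ if }\bar x\ge\beta,\qquad x'=\mathbf e-\frac{1-\beta}{1-\bar x}(\mathbf e-x)\ \ \text{ otherwise}. \tag{3.8}$$

**Lemma 9.** *For every $x\in[0,1]^N$, the set $\mathcal C=\mathcal B_M(Yx',\mathcal Y)$ satisfies*

$$\|Yx\|\le L(\mathcal C)+\frac{2|\bar x-\beta|}{J(\beta)^2}\,L^*.$$

**Proof.** The vectors $x'$ and $\beta\mathbf e$ lie in the polytope $\{z\in[0,1]^N:\sum_iz_i=M\}$. Its vertices are the indicator vectors of the $M$-subsets. Hence $\|Yx'\|\le L^*$ and $\|Y\mathbf e\|\le L^*/\beta$. For the same reason,

$$\Big\langle Yx',\sum_{y\in\mathcal C}y\Big\rangle\ge\langle Yx',Yx'\rangle,$$

and so $L(\mathcal C)\ge\|Yx'\|$.

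Let $\Delta=|\bar x-\beta|$. In the two cases of (3.8), the difference $x-x'$ equals $\frac\Delta\beta x'$ and $-\frac\Delta{1-\beta}(\mathbf e-x')$, respectively. In either case,

$$\|Y(x-x')\|\le\frac{2\Delta}{\beta(1-\beta)}L^*.$$

Lemma 9 is proved.

## 4. APPROXIMATION ALGORITHM

The algorithm solves the relaxation once and then generates several random directions. Conditioning keeps the total weight of the rounded vector close to $M$, and the mixed rounding retains the fraction $\gamma^2$ of the relaxed objective. Each direction supplies a candidate consisting of the $M$ points with the largest projections onto it.

**Algorithm $\mathcal A$**

**Input:** $\mathcal Y$, $M$, and an accuracy $\varepsilon\in(0,\gamma(M/N))$.

**Step 1.** Set $\beta=M/N$. Compute $\gamma$, $c$, $\kappa$, and $r=\big\lceil\big(6\kappa/(\varepsilon J(\beta)^2)\big)^4\big\rceil$.

**Step 2.** Find a functional $\Lambda$ satisfying (3.3) and (3.4).

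Repeat Steps 3–5 independently $\lceil8/\varepsilon^2\rceil$ times.

**Step 3.** Obtain $\mu$ and $\Sigma$ from $\Lambda$ by random conditioning.

**Step 4.** Generate $x$ by (3.6), and compute $x'$ by (3.8).

**Step 5.** Record the set $\mathcal B_M(Yx',\mathcal Y)$.

**Step 6.** Return a recorded set with the largest value of $L$.

**Theorem 3.** *Fix $b\in(0,1/2]$ and $\varepsilon>0$. If $b\le M/N\le1-b$, then, with probability at least $1-e^{-2}$, algorithm $\mathcal A$ returns a set $\mathcal C$ of size $M$ with*

$$L(\mathcal C)\ge\big(\gamma(M/N)-\varepsilon\big)L^*.$$

*Its running time is $N^{O(\varepsilon^{-4})}$ times a polynomial in the input length, where the constant in the exponent depends only on $b$.*

**Proof.** Consider one pass through Steps 3–5, and let $\mathcal C$ be the recorded set. Lemmas 7 and 8, inequality (3.4), and the bound $\kappa\ge2$ give

$$\mathbf E\|Yx\|^2\ge\gamma^2\Big(1-\frac1r\Big)(L^*)^2,\qquad\mathbf E(\bar x-\beta)^2\le\frac1r+\frac{\kappa^2}{16\sqrt r}\le\frac{\kappa^2}{\sqrt r}.$$

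By Lemma 9 and Minkowski's inequality,

$$\big(\mathbf EL(\mathcal C)^2\big)^{1/2}\ge\Big(\gamma\sqrt{1-\frac1r}-\frac{2\kappa}{J(\beta)^2r^{1/4}}\Big)L^*\ge\Big(\gamma-\frac{3\kappa}{J(\beta)^2r^{1/4}}\Big)L^*\ge\Big(\gamma-\frac\varepsilon2\Big)L^*.$$

Since $L(\mathcal C)\le L^*$ always holds, the probability that $L(\mathcal C)\ge(\gamma-\varepsilon)L^*$ is at least

$$(\gamma-\varepsilon/2)^2-(\gamma-\varepsilon)^2\ge\varepsilon^2/4.$$

The probability that all passes fail is therefore at most $e^{-2}$.

We now bound the running time. The function $c(\beta)$ is continuous and less than one, so $\kappa$ is bounded on $[b,1-b]$. Hence $r=O(\varepsilon^{-4})$. Step 2 solves a semidefinite program of size $N^{O(r)}$, and the remaining steps fit within the same time bound.

As usual, the factorization of $\Sigma$, the evaluation of $\Phi$, and the normal sampling are performed with polynomially many bits. The resulting errors are absorbed by the slack in the estimates above. Theorem 3 is proved.

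**Remark.** Consider ordinary 2-means with cluster sizes $M$ and $N-M$, in which both centers are centroids. After the centroid of $\mathcal Y$ is moved to the origin, the between-cluster sum of squares equals

$$\frac{N}{M(N-M)}\,L(\mathcal C)^2.$$

The hard instances in Theorem 2 are already centered. Thus, under ETH, the approximation threshold for this quantity is exactly $\gamma(\beta)^2$. This number is the share of the variance of a normal variable that is explained by cutting it at its $\beta$-quantile.

## CONCLUSIONS

The approximability of the maximization form of 2-clustering with a given center has been determined for every fixed proportion $\beta$ of the cluster sizes. Under ETH, the threshold for the length of the sum is $\varphi(\Phi^{-1}(\beta))/\sqrt{\beta(1-\beta)}$, and the threshold for the explained sum of squares is its square. The obstruction is that a set with a nearly two-valued projection cannot be efficiently told apart from a set that looks normal in every direction. Algorithm $\mathcal A$ shows that no larger loss is necessary.

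Two questions are left open. The first is whether ETH can be replaced by P ≠ NP. For $\beta=1/2$ this follows from [6]. Our reduction from the problem in Lemma 1 takes polynomial time, so NP-hardness of that problem would settle all proportions. The second question concerns the case $M=o(N)$. Theorem 2 excludes a constant ratio valid for all $M$, but it does not determine the best ratio as a function of $N$.

## REFERENCES

1. A. V. Kel'manov and V. I. Khandeev, "Fully polynomial-time approximation scheme for a special case of a quadratic Euclidean 2-clustering problem," Comput. Math. Math. Phys. **56** (2), 334–341 (2016).
2. A. E. Baburin, E. Kh. Gimadi, N. I. Glebov, and A. V. Pyatkin, "The problem of finding a subset of vectors with the maximum total weight," J. Appl. Ind. Math. **2** (1), 32–38 (2008).
3. A. V. Dolgushev, A. V. Kel'manov, and V. V. Shenmaier, "A PTAS for a problem of cluster analysis," *Proceedings of the 9th International Conference on Intelligent Information Processing* (Torus, Moscow, 2012), pp. 242–244.
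4. P. Dewasurendra and S. Jayawardhana, "Convex networks remain hard to certify: Dimension-accuracy barriers for Lipschitz constants," arXiv:2608.16150 (2026).
5. A. Das, V. Froese, M. Grillo, et al., "Parameterized complexity of $L_p$-Lipschitz constants for input convex neural networks and $L_p$-norm maximization over zonotopes," arXiv:2608.24865 (2026).
6. V. V. Shenmaier, "Approximability of the problem of finding a vector subset with the longest sum," J. Appl. Ind. Math. **12** (4), 749–758 (2018).
7. Yu. Nesterov, "Semidefinite relaxation and nonconvex quadratic optimization," Optim. Methods Softw. **9**, 141–160 (1998).
8. J. Briët, O. Regev, and R. Saket, "Tight hardness of the non-commutative Grothendieck problem," Theory Comput. **13**, Article 15 (2017).
9. S. B. Hopkins and J. Li, "How hard is robust mean estimation?" *Proceedings of COLT* (2019); arXiv:1903.07870.
10. V. Bhattiprolu, E. Lee, and A. Naor, "A framework for quadratic form maximization over convex sets through nonconvex relaxations," *Proceedings of STOC* (2021).
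11. R. Impagliazzo, R. Paturi, and F. Zane, "Which problems have strongly exponential complexity?" J. Comput. Syst. Sci. **63** (4), 512–530 (2001).
12. I. Diakonikolas, D. M. Kane, and A. Stewart, "Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures," *Proceedings of FOCS* (2017).
13. J. Bruna, O. Regev, M. J. Song, and Y. Tang, "Continuous LWE," *Proceedings of STOC* (2021).
14. A. W. Harrow and A. Montanaro, "Testing product states, quantum Merlin–Arthur games and tensor optimization," J. ACM **60** (1), Article 3 (2013).
15. B. Barak, F. G. S. L. Brandão, A. W. Harrow, J. Kelner, D. Steurer, and Y. Zhou, "Hypercontractivity, sum-of-squares proofs, and their applications," *Proceedings of STOC* (2012).
16. D. Nualart and G. Peccati, "Central limit theorems for sequences of multiple stochastic integrals," Ann. Probab. **33** (1), 177–193 (2005).
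17. A. De and R. A. Servedio, "Efficient deterministic approximate counting for low-degree polynomial threshold functions," *Proceedings of STOC* (2014).
18. B. Barak, P. Raghavendra, and D. Steurer, "Rounding semidefinite programming hierarchies via global correlation," *Proceedings of FOCS* (2011).
19. P. Raghavendra and N. Tan, "Approximating CSPs with global cardinality constraints using SDP hierarchies," *Proceedings of SODA* (2012).
20. N. Alon and A. Naor, "Approximating the cut-norm via Grothendieck's inequality," SIAM J. Comput. **35** (4), 787–803 (2006).
21. P. Austrin, S. Benabbas, and K. Georgiou, "Better balance by being biased: A 0.8776-approximation for Max Bisection," *Proceedings of SODA* (2013).
22. S. Aaronson, S. Beigi, A. Drucker, B. Fefferman, and P. Shor, "The power of unentanglement," Theory Comput. **5**, 1–42 (2009).
23. S. Janson, *Gaussian Hilbert Spaces* (Cambridge Univ. Press, Cambridge, 1997).
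24. M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization* (Springer, Berlin, 1988).
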